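# Worst-Case LASSO Paths and Sequential Safe Screening for High-Order Interaction Models on Balanced Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe feature pruning (SFP) fits the LASSO over all interactions of up to $r$ out of $d$ covariates along a grid of regularization parameters. It requires covariates coded in $[0,1]$, so they cannot be centered. We determine the cost of this coding, in the worst case over responses, on exactly balanced designs such as the full factorial, where the covariates have a common mean $\mu$ and a common variance. If $\mu=0$, the LASSO path has $O(d^r)$ linear segments. We prove that, for every fixed $\mu\neq0$, variance and $r\ge2$, the longest path has $\exp(\Theta(d^{r-1}\log d))$ segments. We also consider screening rules that, like SFP, are safe throughout each grid step. In the worst case, the best such rule needs $\exp(\Theta(d^{r-1}\log d))$ steps to keep the needlessly retained features below a small constant fraction of all features. With interactions of all orders, the longest path is doubly exponential in $d$. The design is fixed in advance, and only the response is constructed.

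## 1 Introduction

Safe screening [2] discards features that provably have zero LASSO coefficients. Nakagawa et al. [1] extended it to interaction models with $D=\sum_{j=1}^r\binom dj$ features. Their *safe feature pruning (SFP)* rule uses the solution at one regularization parameter to discard whole subtrees of interactions at the next.

There are two natural ways to improve this method. One is to sharpen the rule, or refine the grid, until few features are retained needlessly. The other is to follow the exact path with a pruned search at every kink [7, 8]. In this paper, we ask how far these improvements can go.

LASSO paths can be exponentially long for adversarial design matrices [9]. An interaction design, however, is generated by its covariates, and one might expect independent covariates to be harmless. Indeed, if they are also centered, the features are orthogonal and no feature ever leaves the model. But pruning needs a feature to decrease when another covariate is multiplied into it. This is why [1] codes the covariates in $[0,1]$, where every nonconstant covariate has a positive mean.

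We show that any nonzero mean changes the worst case completely. For balanced designs with fixed mean $\mu$, variance and order $r\ge2$, and a small constant $c>0$, our results are as follows.

| Worst case over responses | $\mu=0$ | $\mu\ne0$ |
|---|---|---|
| Linear segments of the path | at most $D+1$ | $\exp(\Theta(d^{r-1}\log d))$ |
| Steps needed to retain at most $cD$ needless features | $1$ | $\exp(\Theta(d^{r-1}\log d))$ |

The second row concerns rules that are safe throughout each step, and allows them unlimited computation. Both lower bounds occur within $[0.9\lambda_{\max},\lambda_{\max}]$, the first grid step in the experiments of [1].

## 2 LASSO for interaction models on balanced designs

### 2.1 Problem setup

Let $z_1,\dots,z_d\in\mathbb R^n$ be the covariates. Products of vectors are entrywise. We use the inner product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and its norm, which only rescales $\lambda$. The features are $x_S=\prod_{j\in S}z_j$ for $1\le|S|\le r$, and
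$$
\beta^*(\lambda)=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .
$$

We call the design *balanced*, with mean $\mu$ and variance $\sigma^2>0$, if the vectors
$$
\chi_R=\prod_{j\in R}\frac{z_j-\mu}{\sigma},\qquad 0\le|R|\le r,
$$
are orthonormal. This holds for a full factorial design with the same multiset of levels for every covariate. More generally, it holds whenever the covariates are identically distributed and $2r$-wise independent over the rows. Since
$$
x_S=\sum_{R\subseteq S}\mu^{|S|-|R|}\sigma^{|R|}\chi_R, \tag{1}
$$
the matrix $X$ has full column rank. The path $\beta^*(\cdot)$ is therefore unique, continuous and piecewise linear [9]. Let $N(y)$ be its number of linear segments, and let $\lambda_{\max}=\max_S|\langle x_S,y\rangle|$.

### 2.2 Preliminaries and basic idea

A vector $\beta$ is optimal if and only if, for every $S$,
$$
|\langle x_S,y-X\beta\rangle|\le\lambda,\qquad
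\beta_S\ne0\ \Rightarrow\ \langle x_S,y-X\beta\rangle=\lambda\operatorname{sign}\beta_S. \tag{2}
$$
The dual solution $\theta^*(\lambda)=(y-X\beta^*(\lambda))/\lambda$ is the projection of $y/\lambda$ onto $\{\theta:|\langle x_S,\theta\rangle|\le1\ \forall S\}$. A feature is *active* if $\beta^*_S\ne0$, and *removable* if $|\langle x_S,\theta^*\rangle|<1$. An ideal screening test would discard exactly the removable features.

**Screening schedules.** A *schedule* consists of a grid $\lambda_{\max}=\lambda_0>\dots>\lambda_T=\lambda_{\min}$ and feature sets $\mathcal A_1,\dots,\mathcal A_T$. We require $\mathcal A_j$ to contain every feature that is active somewhere in $[\lambda_j,\lambda_{j-1}]$. The *surplus* of step $j$ is the number of features in $\mathcal A_j$ that are removable at $\lambda_j$.

SFP is derived by bounding $|\langle x_S,\theta\rangle|$ over the region of Liu et al. [3]. With $\bar\theta=\theta^*(\lambda_{j-1})$, this region is
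$$
\mathcal R_j=\{\theta:\ \langle y/\lambda_{j-1}-\bar\theta,\ \theta-\bar\theta\rangle\le0,\quad \langle\theta-y/\lambda_j,\ \theta-\bar\theta\rangle\le0\}.
$$

**Lemma 1.** *Any rule that discards $S$ in step $j$ only if $|\langle x_S,\theta\rangle|<1$ on $\mathcal R_j$ produces a schedule.*

*Proof.* It suffices to show that $\theta=\theta^*(\lambda)$ lies in $\mathcal R_j$ for $\lambda\in[\lambda_j,\lambda_{j-1}]$. The projection property at $\bar\theta$ gives the first inequality. At $\theta$ it gives $\langle\theta-y/\lambda,\theta-\bar\theta\rangle\le0$. Adding the two yields $\|\theta-\bar\theta\|^2\le(1/\lambda-1/\lambda_{j-1})\langle y,\theta-\bar\theta\rangle$. Hence $\langle y,\theta-\bar\theta\rangle\ge0$, and we may replace $1/\lambda$ by $1/\lambda_j$. ∎

**Networks inside the design.** Suitable signed sums of top-order features have the Gram matrix of the edges of a resistor network. By choosing $y$, we can omit an edge, keep it permanently active, or make it a one-sided switch. We build a chain of $\Theta(d^{r-1})$ stages, each of which multiplies the number of oscillations by $\Theta(d)$.

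The difficulty is that decreasing $\lambda$ pushes on every switch, whereas the signal decays exponentially along the chain. This push must be cancelled to exponential accuracy at every stage, although the design has no adjustable weights. We compute one accurate correction with continued fractions and distribute it through a Hadamard transform. Orthogonality of the transform stops the stages from disturbing one another.

### 2.3 Related works

Pruning rules have been refined in [4, 5, 6]. Exact path following with tree search was introduced by Tsuda [7] and applied to the present model by Das et al. [8].

The closest result is that of Mairal and Yu [9], who proved that the longest path over all designs with $D$ features has $(3^D+1)/2$ segments. They construct the columns recursively, with rapidly shrinking scales. Gärtner et al. [10] had earlier given an exponential bound for support vector machines. Later work treats normalized columns [11] and the complexity of tuning $\lambda$ [12]. Li and Singer [13] give polynomial bounds when every entry of $X$ receives independent Gaussian noise, which destroys the product structure. To our knowledge, no superpolynomial lower bound has been published for balanced interaction designs.

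Our proof borrows several ideas. Resistor–diode networks as quadratic programs go back to Dennis [14], and exponential behavior of parametric quadratic flows appears in [15]. Composing sawtooth functions is familiar from depth separations for neural networks [16]. Representing a number by a sum of continued fractions goes back to Hall [17]. The layered Hadamard transform is Yates's algorithm [18].

## 3 Limits of safe screening and path following

Our main result is the following lower bound.

**Theorem 2 (lower bound).** *For every $\mu\ne0$ and $\sigma>0$, there is a constant $C$, depending only on $\mu/\sigma$, with the following property. Consider any balanced design of order $r$ with these parameters. Let $\rho$ be an integer with $1\le\rho<r$ and $M:=d/(C\rho)\ge1$. Then there are a response $y$ and a value $\lambda_{\min}\in(0.9\lambda_{\max},\lambda_{\max})$ such that:*

*(a) the path has at least $M^{M^\rho}$ linear segments on $[\lambda_{\min},\lambda_{\max}]$;*

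*(b) every schedule from $\lambda_{\max}$ to $\lambda_{\min}$ with at most $M^{M^\rho/2}$ steps has a step with surplus at least $M^{\rho+1}/2$.*

The proof is in Appendix A. The next theorem, proved in Appendix B, shows that balance does rule out the general worst case $\exp(\Theta(d^r))$.

**Theorem 3 (upper bound).** *For every balanced design and every $y$,*
$$
N(y)\le(50d/r)^{s},\qquad s=1+\sum_{j=0}^{r-1}\binom dj .
$$
*For every $\lambda_{\min}\in(0,\lambda_{\max})$, some schedule with at most $N(y)$ steps has zero surplus in every step. If $\mu=0$, then $N(y)\le D+1$ and one step suffices.*

Taking $\rho=r-1$ and using $D\le d^r$, we obtain matching orders.

**Corollary 4.** *Fix $r\ge2$, $\mu\ne0$ and $\sigma>0$. On balanced designs, as $d\to\infty$,*
$$
\max_yN(y)=\exp\big(\Theta(d^{r-1}\log d)\big).
$$
*There is also $c>0$ such that, for any per-step surplus budget between $0$ and $cD$, the shortest schedule has $\exp(\Theta(d^{r-1}\log d))$ steps in the worst case over $y$ and $\lambda_{\min}$.*

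These are worst-case statements. The constructed response has exponentially small margins, and the proof uses exact balance. For fixed $r$ and $\rho=r-1$, a constant fraction of the features is active. Part (b) does not cover rules that certify only the endpoint of a step, such as dynamic rules that use solver iterates [6].

## 4 Examples

The constants in Theorem 2 are too large for numerical experiments, so we give three consequences instead.

**Third-order binary models.** The synthetic experiments of [1] use sparse random binary covariates and $r=3$. On the exactly balanced version of this design, at any fixed sparsity level, the longest path has $\exp(\Theta(d^2\log d))$ segments. With main effects only, Theorem 3 gives $O(d^2)$.

**Interactions of all orders.** Consider the full factorial $\{0,1\}^d$ with $r=d$. Taking $\rho=\lfloor d/(2C)\rfloor$ gives a path with at least $2^{2^\rho}$ segments for large $d$. Since $N(y)\le3^D$, the longest path has $2^{2^{\Theta(d)}}$ segments. With levels $\pm1$, it has at most $2^d$.

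**Standardized features.** Centering and normalizing the columns of $X$ does not avoid Theorem 2. In our construction the fit has mean zero, and by (1) we may also require $y$ to have mean zero. All features used have the same order, hence the same scale. The other features have bounded correlations while $\lambda$ is arbitrarily large, so rescaling them is harmless. To make the design orthogonal, one must center the covariates before multiplying them.

## 5 Conclusion

On balanced designs of fixed order $r\ge2$, the $[0,1]$ coding that makes pruning possible raises the worst-case path length from polynomial to $\exp(\Theta(d^{r-1}\log d))$. The same quantity governs nearly exact screening by rules that are safe throughout each step. The constant in the exponent and the case of randomly sampled covariates remain open.

## Appendix A: Proof of Theorem 2

Put $k=\sigma^2/\mu^2$. Throughout, $q$ is a power of two exceeding a sufficiently large constant $q_0(k)$.

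### A.1 Networks

A *network* is a simple graph with edge signs $\varepsilon_{ii'}=\pm1$ and the following data.

- Each node has an even integer *load* $m_i\ge2\max(1,\deg i)$.
- Some pairwise nonadjacent nodes are *gates*. A gate has a finite multiset $\mathcal T_i\subset[0,\infty)$ of *thresholds* and the *force* $f_i=k$.
- Every other node has no thresholds, an even number of gate neighbors, and an even integer force with $|f_i|\le m_i-2\deg i$.

The *state* $w(t)$ at time $t\in[0,1]$ solves
$$
(k+m_i)w_i-\sum_{i'\sim i}\varepsilon_{ii'}w_{i'}+\sum_{\tau\in\mathcal T_i}(w_i-\tau)_+=tf_i\qquad\text{for all }i. \tag{3}
$$

**Lemma 5.** *System (3) has a unique solution for every real right-hand side. This solution is 1-Lipschitz in the right-hand side, in the maximum norm. The state of a network satisfies $\|w(t)\|_\infty\le1$.*

*Proof.* The left side is the gradient of a strongly convex function, which gives existence and uniqueness. Take two solutions $w,w'$ and a node $i$ maximizing $|w_i-w_i'|$. The threshold terms are monotone, so the right-hand sides at $i$ differ by at least $(k+m_i-\deg i)|w_i-w'_i|$. The factor $k+m_i-\deg i$ is at least $\max(1,|f_i|)$. This proves the Lipschitz bound, and taking $w'=0$ proves the last claim. ∎

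### A.2 Realizing a network by a response

**Lemma 6.** *Suppose that the nodes of a network are distinct points of $[Q]^\rho$, and that adjacent nodes differ in exactly one coordinate. Suppose also that $m_i+|\mathcal T_i|\le Q$ and $d\ge(2\rho+1)Q$.*

*Then there are $y$ and $\lambda^\circ$ with $0.9\lambda_{\max}<\lambda^\circ-1<\lambda^\circ<\lambda_{\max}$, and disjoint sets of $2^\rho$ features, one for each threshold, with the following property. At $\lambda=\lambda^\circ-t$, the features of a threshold $\tau\in\mathcal T_i$ have coefficients equal to fixed nonzero multiples of $(w_i(t)-\tau)_+$. They are removable if $w_i(t)<\tau$.*

*Proof.* **Incidence vectors.** Let $\mathbf 1_i$ be the unit vector of node $i$, and let $g$ be the indicator vector of the gates. We form a matrix $B$ with three kinds of columns $B_e$:

- a *link* $\pm(\mathbf 1_i-\varepsilon_{ii'}\mathbf 1_{i'})$ for each edge;
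- $m_i-\deg i$ *ground columns* $\pm\mathbf 1_i$ for each node;
- a *switch* $-\mathbf 1_i$ for each threshold at $i$.

Links and ground columns are called *permanent*. Choose their signs so that every nonzero entry at a gate is $-1$. This is possible because gates are nonadjacent.

At any other node $i$, an even number of the incident columns avoid the gates. At most $\deg i$ of them are links, and $|f_i|+\deg i\le m_i-\deg i$. We can therefore choose the ground signs so that the permanent columns avoiding the gates sum to $f-kg$.

Define $\delta(t)$ by
$$
k\delta_e=\begin{cases}t-B_e^\top(w-tg)&\text{if $e$ is permanent},\\ (w_i-\tau)_+&\text{if $e$ is the switch of }\tau\in\mathcal T_i.\end{cases}
$$
A permanent column meeting a gate has $B_e^\top g=-1$. Thus (3) gives
$$
kB\delta=t(f-kg)-(tf-kw)=k(w-tg).
$$
With $\Gamma=kI+B^\top B$, it follows that
$$
(\Gamma\delta)_e=\begin{cases}t&\text{if $e$ is permanent},\\ t-\tau+(\tau-w_i)_+&\text{if $e$ is a switch}.\end{cases}\tag{4}
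$$

**Features.** Select distinct covariates $z^+_{j,a}$, $z^-_{j,a}$ and $z_{0,a}$ for $j\in[\rho]$ and $a\in[Q]$. Put $\Delta_{j,a}=z^+_{j,a}-z^-_{j,a}$, and let $\nu_i=\prod_j\Delta_{j,i_j}$ for each node $i$.

To a ground column or switch $\pm\mathbf 1_i$, assign $\phi_e=\pm\nu_iz_{0,a}$, using a different $a$ for each such column at $i$. For a link whose ends differ in coordinate $j$, let $a=i_j$, $b=i'_j$ and $\varepsilon=\varepsilon_{ii'}$, and assign
$$
\phi_e=\pm\big(z^+_{j,a}z^{-\varepsilon}_{j,b}-z^-_{j,a}z^{\varepsilon}_{j,b}\big)\prod_{j'\ne j}\Delta_{j',i_{j'}},
$$
with the sign of the link. In both cases $\phi_e=\sum_{S\in O_e}\omega_Sx_S$, where $\omega_S=\pm1$ and $O_e$ consists of $2^\rho$ sets of size $\rho+1$. The families $O_e$ are disjoint.

Substituting $z=\mu+\sigma\chi$ gives
$$
\phi_e=\mu\sum_iB_{ie}\nu_i+\sigma^{\rho+1}\sum_{S\in O_e}\omega_S\chi_S .
$$
The $\nu_i$ are mutually orthogonal, have squared norm $2^\rho\sigma^{2\rho}$, and involve only $\chi_R$ with $|R|=\rho$. Hence $\langle\phi_e,\phi_{e'}\rangle=2^\rho\gamma\,\Gamma_{ee'}$, where $\gamma=\mu^2\sigma^{2\rho}$.

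For each $j$, swapping $z^+_{j,a}$ with $z^-_{j,a}$ for all $a$ induces an isometry of the span of the $\chi_R$. It permutes the features and negates every $\phi_e$. These swaps generate a group acting transitively on each $O_e$. Therefore $\omega_S\langle x_S,\phi_{e'}\rangle$ is constant over $S\in O_e$, and
$$
\omega_S\langle x_S,\phi_{e'}\rangle=\gamma\,\Gamma_{ee'}\qquad(S\in O_e).\tag{5}
$$

**The response.** Let $b_e=0$ for switches. For permanent columns, choose constants $b_e>\max_t|\delta_e(t)|$. Set $\beta_S(t)=\omega_S(b_e+\delta_e(t))/\gamma$ for $S\in O_e$, and set all other coefficients to zero.

Let $\tau_e$ be the threshold of $e$, with $\tau_e=0$ for permanent columns. Since $X$ has full column rank, there is $y$ with
$$
\Big\langle x_S,\ y-\gamma^{-1}\sum_eb_e\phi_e\Big\rangle=\begin{cases}\omega_S(\lambda^\circ-\tau_e)&\text{if }S\in O_e,\\0&\text{if $S$ lies in no }O_e.\end{cases}
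$$
Let $\lambda=\lambda^\circ-t$. By (4) and (5), $\omega_S\langle x_S,y-X\beta(t)\rangle$ equals $\lambda$ for permanent columns and $\lambda-(\tau-w_i)_+$ for switches. For all other features, the correlation is bounded independently of $\lambda^\circ$.

Thus, for large $\lambda^\circ$, condition (2) and the claim about removability hold. Finally, $\lambda_{\max}=\lambda^\circ+O(1)$ as $\lambda^\circ\to\infty$, and $\lambda^\circ<\lambda_{\max}$ because $\beta(0)\ne0$. ∎

### A.3 A tuner

The next gadget delivers an almost arbitrary small force. Its feedback is almost exactly $2$, so two extra units of load cancel it.

**Lemma 7.** *Let $\Lambda=q^{1/3}$, let $J\ge0$ be an integer, and let $|F|\le1/8$. To a non-gate node $o$, one can attach at most $9q$ leaves and three paths of at most $J/3+2$ nodes each, with signs $+1$, loads at most $4q$ and admissible forces, such that the equations of the new nodes imply*
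$$
\sum_{i\text{ new},\ i\sim o}w_i=Aw_o+F't,\qquad |A-2|\le\tfrac12\Lambda^{-J},\quad|F'-F|\le\tfrac12\Lambda^{-J}.
$$

*Proof.* **One path.** Consider a path with loads $m_1,\dots,m_p\ge4$, numbered from $o$. Define
$$
P_{-1}=0,\quad P_0=1,\quad P_i=(k+m_i)P_{i-1}-P_{i-2},\qquad
\eta_i=P_{i-1}\sum_{j=i}^p\frac1{P_{j-1}P_j}.
$$
Direct substitution gives $(k+m_i)\eta_i=\eta_{i-1}+\eta_{i+1}$, with $\eta_0=1$ and $\eta_{p+1}=0$. Multiplying equation $i$ by $\eta_i$ and summing yields
$$
w_1=\eta_1w_o+t\sum_i\eta_if_i .
$$
Since $P_i\ge3P_{i-1}$, we have $1/P_i\le\eta_i\le2/P_i$.

Call $P_p^{-2}$ the *weight* of the path. Appending a node with $\kappa=P_{p+1}/P_p$ increases $\eta_1$ by the weight divided by $\kappa$. It also divides the weight by $\kappa^2$. As the new load runs through the even integers, $\kappa$ runs through an arithmetic progression of difference $2$.

**Choosing the loads.** The coefficient $A$ is the sum of $\eta_1$ over all paths and leaves. In step $j=0,\dots,J$, we append a node to path $j\bmod3$. Before this step, write the weight of that path as $s_j^2\Lambda^{-2j}$, and write the current value of $2-A$ as $E_j$. We maintain
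$$
s_j,s_{j+1},s_{j+2}\in[\tfrac12,2],\qquad G_j\le E_j\le\tfrac54G_j,\qquad\text{where }G_j=s_j\Lambda^{-2j-3}.\tag{6}
$$

Initially, path $0$ is empty, so $s_0=1$. For $j=1,2$, path $j$ has one node with $k+m\in[\Lambda^j,\Lambda^j+2)$. At this point $A<1$. Add leaves of load $4q$ until $2-A\le\frac54G_0$. Each contributes $1/(k+4q)\le G_0/4$, so (6) holds for $j=0$. At most $2(k+4q)\le9q$ leaves are used.

In step $j$, we have $G_{j+1}\le G_j/5$. Hence
$$
\kappa^\circ:=\frac{s_j^2\Lambda^{-2j}}{E_j-G_{j+1}}\in\big[\tfrac45s_jq,\ \tfrac54s_jq\big].
$$
Choose $\kappa\in[\kappa^\circ,\kappa^\circ+2)$. The corresponding load lies in $[q/3+4,\,3q]$, and $s_{j+3}=s_jq/\kappa\in[\frac12,2]$. Moreover, for $\Lambda\ge25$,
$$
0\le E_{j+1}-G_{j+1}=s_j^2\Lambda^{-2j}\Big(\frac1{\kappa^\circ}-\frac1\kappa\Big)\le\frac{25}8\Lambda^{-2j-6}\le\frac{G_{j+1}}4 .
$$
So (6) persists. At the end, $|A-2|=E_{J+1}\le\frac12\Lambda^{-J}$.

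**Choosing the forces.** Only the nodes appended in steps $0,\dots,J$ receive nonzero forces. The node of step $j$ enters $F'$ with a coefficient $\eta^{(j)}\in[\frac12,4]\cdot\Lambda^{-j-3}$.

In order, give each node the even integer nearest to the remaining part of $F$ divided by $\eta^{(j)}$. The new remainder is at most $\eta^{(j)}$ in absolute value. The first force has size at most $q/4+1$, and the others have size at most $8\Lambda+1$. All are at most $q/3$, hence admissible. The last remainder is at most $4\Lambda^{-J-3}\le\frac12\Lambda^{-J}$. ∎

### A.4 The construction

Put
$$
L=q^\rho,\qquad K=k+48q,\qquad W=3\lceil k\rceil+5,\qquad h_l=K^{-5l}.
$$
List the *positions* $[q]^\rho$ as $\xi_1,\dots,\xi_L$ in reflected Gray order. Thus $\xi_1=(1,\dots,1)$, and consecutive positions differ in one coordinate. Unless stated otherwise, loads are $48q$, signs are $+1$, and non-gate forces are zero.

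**The chain.** Stage $l\in[L]$ has nodes $a_l,c_l$ and gates $u_l,v_l$. Its edges are $a_lu_l$, $a_lv_l$, $u_lc_l$ and $v_lc_l$, the last with sign $-1$. We join $c_l$ to $a_{l+1}$ and give $a_1$ the force $2$.

For $j=0,\dots,q-1$, gate $u_l$ receives two copies of the threshold $(2j+1)h_l$, and gate $v_l$ receives $2jh_l$ and $(2j+2)h_l$. Both gates also receive $q$ copies of $(2q+2)h_l$. We call the copies at $v_l$ the *markers* of stage $l$.

Let $\Phi_l$ and $\Psi_l$ be the threshold sums in (3) at $u_l$ and $v_l$. Both vanish on $(-\infty,0]$ and have slopes in $[0,3q]$. The difference $Z_l=\Psi_l-\Phi_l$ is a row of $q$ tents. It is nonnegative and vanishes outside $(0,2qh_l)$. At $0,h_l,2h_l,\dots,2qh_l$, it takes the values $0,h_l,0,\dots,0$.

**The feeders.** Let $H$ be the Sylvester–Hadamard matrix of order $q$. It is symmetric, satisfies $H^2=qI$, and has an all-ones first column. Let $H_j$ apply $H$ to coordinate $j$ of a vector indexed by positions.

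A *feeder* has layers $0,\dots,\rho$, each with one node per position. Layers $j-1$ and $j$ are joined by the signed adjacency matrix $H_j$. The node of layer $0$ at $\xi_l$ is joined to $u_l$ and $v_l$. The node of layer $\rho$ at $\xi_1$ is the *root*. It has load $48q+2$ and carries the tuner of Lemma 7, with $J=30L$ and a value $F$ chosen below.

Let $\iota_j$ be the indicator of the positions whose first $j$ coordinates equal $1$. Then $\iota_0$ is the all-ones vector, $\iota_\rho$ indicates the root, and $H_j\iota_j=\iota_{j-1}$. Layer $j$ receives the force vector $\zeta_j\iota_j$. All degrees are at most $12q$, so any even $\zeta_j$ with $|\zeta_j|\le24q$ is admissible.

We attach $W$ feeders, whose values $\zeta_j$ may differ. Every non-gate node has zero or two gate neighbors, so the result is a network.

**The ideal system.** Delete the tuners, reset the root loads to $48q$, and add $F$ to each root force. Call the resulting equations the *ideal system*. By Lemma 7 and $\|w\|_\infty\le1$, the true state satisfies them up to an error of $\Lambda^{-J}=q^{-10L}\le h_L$. Lemma 5 gives
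$$
|w_i(t)-w_i^{\rm ideal}(t)|\le h_L\qquad\text{for all chain nodes $i$ and all }t\in[0,1].\tag{7}
$$

From now on, $a_l,u_l,v_l,c_l$ denote values in the ideal system. Let $p_j$ be the ideal state of layer $j$ of a feeder. Define
$$
K_\rho=K,\quad K_j=K-\frac q{K_{j+1}},\qquad R_\rho=\zeta_\rho+F,\quad R_j=\zeta_j+\frac{R_{j+1}}{K_{j+1}}.
$$
Then $K_j\in[K-1,K]$. Eliminating layers from the last one, using $H_j^2=qI$, gives $K_jp_j=H_jp_{j-1}+tR_j\iota_j$ for $j\ge1$. At layer $0$ it gives
$$
K_0\,p_0(\xi_l)=u_l+v_l+tR_0.\tag{8}
$$
Thus the ideal feeders do not couple different stages.

We now make the values $R_0$ of the $W$ feeders sum to $\bar R_0=-kK_0$. Recursively, let $\bar\zeta_j$ be an even integer nearest to $\bar R_j$, and put $\bar R_{j+1}=K_{j+1}(\bar R_j-\bar\zeta_j)$ for $j<\rho$. Then
$$
|\bar\zeta_j|\le(k+1)K+1\le24qW,
$$
so $\bar\zeta_j$ splits into $W$ admissible values $\zeta_j$. Finally, take $F=(\bar R_\rho-\bar\zeta_\rho)/W$, which satisfies $|F|\le1/8$.

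By (8), the feeders now cancel the term $kt$ at every gate. Put $\alpha=W/K_0\in[1/K,1]$, $c_0=2t$ and $a_{L+1}=0$. The ideal chain satisfies
$$
\begin{aligned}
Ka_l&=u_l+v_l+c_{l-1},&\qquad Ku_l+\Phi_l(u_l)&=a_l+c_l+\alpha(u_l+v_l),\\
Kc_l&=u_l-v_l+a_{l+1},&\qquad Kv_l+\Psi_l(v_l)&=a_l-c_l+\alpha(u_l+v_l).
\end{aligned}\tag{9}
$$

**The embedding.** Let each of the $\rho$ coordinates of a node be a pair consisting of a label and an index in $[q]$. A node is then specified by a label vector and a position.

- Stage $l$ lies at $\xi_l$, with label vectors $(\ell,0,\dots,0)$ for $\ell\in\{1,2,3,4\}$. The gates use $3$ and $4$. The nodes $a_l,c_l$ use $1,2$ for odd $l$ and $2,1$ for even $l$. Hence $c_l$ and $a_{l+1}$ have equal label vectors.
- Each feeder has two new labels $\ell',\ell''$. Layer $0$ uses $(\ell',0,\dots,0)$. Layer $j\ge1$ uses $\ell''$ in the first $j$ coordinates and $0$ elsewhere.
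- Tuner nodes replace the first label of their root by new labels. Nine labels accommodate the leaves, which differ from the root only in coordinate $1$.
- Each tuner path has at most $11L$ nodes and gets eleven labels. It runs through the Gray order alternately forwards and backwards, changing its label at each turn.

Adjacent nodes differ in exactly one coordinate, and there are $5+44W\le45W$ labels. Also $m_i+|\mathcal T_i|\le51q$. Lemma 6 therefore applies with $Q=45Wq$ whenever $d\ge135W\rho q$.

Take $C=270Wq_0$, and let $q$ be the largest power of two satisfying this inequality. Then $q>q_0M\ge\max(q_0,M)$.

### A.5 Oscillation of the chain

**Lemma 8.** *The solution of (9) has the following properties for every $l\in[L]$.*

1. *Every value in stages $l,\dots,L$ has absolute value at most $|c_{l-1}|/2$.*
2. *$Z_l(v_l)/(3K^2)\le c_l\le Z_l(v_l)$.*
3. *If $c_{l-1}>0$, then $v_l\ge c_{l-1}/(2K^2)$.*

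*Proof.* (1) Let $m$ be the largest absolute value in these stages. At a gate, the threshold sum is zero or has the sign of the gate's value. The equation at a maximizing node therefore gives $Km\le4m+|c_{l-1}|$.

(2) By (1), $|a_{l+1}|\le|c_l|/2$. Hence $u_l-v_l=\kappa c_l$ for some $\kappa\in[K-\frac12,K+\frac12]$. Write $\Phi_l(u_l)-\Phi_l(v_l)=s(u_l-v_l)$ with $s\in[0,3q]$. Subtracting the gate equations gives
$$
\big((K+s)\kappa-2\big)c_l=Z_l(v_l),
$$
and the factor on the left lies in $[1,3K^2]$.

(3) Substitute $u_l=v_l+\kappa c_l$ and the equation for $a_l$ into the equation for $v_l$. This gives
$$
\Big(K-\frac2K-2\alpha\Big)v_l+\Psi_l(v_l)=\frac{c_{l-1}}K+\Big(\frac\kappa K-1+\alpha\kappa\Big)c_l\ \ge\ \frac{c_{l-1}}K,
$$
because $c_l\ge0$ and $\alpha\ge1/K$. Thus $v_l>0$, and the left side is at most $2Kv_l$. ∎

A *sweep* of stage $l$ is a closed time interval with $v_l=0$ at one end and $v_l\ge3qh_l$ at the other. Lemma 8 gives $v_1(0)=0$ and $v_1(1)\ge K^{-2}$, so $[0,1]$ is a sweep of stage $1$.

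During a sweep, the continuous function $v_l$ passes through $0,h_l,\dots,2qh_l$, in this order or its reverse. At the even multiples, Lemma 8 gives $v_{l+1}=0$. At the odd multiples, it gives
$$
v_{l+1}\ge\frac{h_l}{6K^4}\ge3qh_{l+1}.
$$
Each sweep of stage $l<L$ therefore contains $2q$ sweeps of stage $l+1$ with disjoint interiors. They alternately rise and fall, beginning with a rise. By induction, stage $l$ has $(2q)^{l-1}$ sweeps with disjoint interiors and alternating directions.

Take $y$ from Lemma 6 and put $\lambda_{\min}=\lambda^\circ-1$. Each stage has $2^\rho q$ marker features. By (7), those of stage $l$ are active when $v_l\ge3qh_l$, and removable when $v_l\le2qh_l$.

**Proof of (a).** The coefficient of a marker feature of stage $L$ never changes sign. Its magnitude alternately rises from zero and falls to zero over $(2q)^{L-1}$ successive sweeps. Since $L\ge q$, the path has at least
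$$
(2q)^{L-1}\ge q^L\ge M^{M^\rho}
$$
segments.

**Proof of (b).** If $v_l>2qh_l$, then $Z_l(v_l)=0$, and all later stages vanish by Lemma 8. Hence, at every $\lambda\in[\lambda^\circ-1,\lambda^\circ]$, the marker features of all stages except at most one are removable.

Consider a schedule with $T\le M^{M^\rho/2}\le(2q)^{L/2}$ steps. Stage $L/2+1$ has $(2q)^{L/2}$ sweeps, and there are only $T-1$ interior grid points. Some sweep therefore lies within a single step $j$, and $\lambda_j\in[\lambda^\circ-1,\lambda^\circ]$.

This sweep contains a sweep of every later stage. Thus $\mathcal A_j$ contains all marker features of $L/2$ stages, and its surplus is at least
$$
(L/2-1)\,2^\rho q\ \ge\ q^{\rho+1}/2\ \ge\ M^{\rho+1}/2 .\qquad∎
$$

## Appendix B: Proof of Theorem 3

If two points of the path have the same sign vector, their convex combinations satisfy (2). It therefore suffices to count sign vectors, as in [9].

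Let $V=\operatorname{span}\{\chi_R:|R|<r\}$, which has dimension $s-1$. Let $v$ be the projection of $X\beta^*$ onto $V$. For $|S|=r$, equation (1) gives
$$
\langle x_S,X\beta^*\rangle=\sigma^{2r}\beta^*_S+\langle x_S,v\rangle .
$$
By (2), $\sigma^{2r}\beta^*_S$ is the soft-thresholding of $\langle x_S,y-v\rangle$ at level $\lambda$. The signs of all coefficients of order $r$ are thus determined by the signs of $h=2\binom dr$ affine functions of $(v,\lambda)\in\mathbb R^s$.

Let $F(h,s)$ be the largest number of sign vectors of $h$ affine functions on $\mathbb R^s$. A new hyperplane splits a face only if it meets it, and then into at most three parts. Hence $F(h,s)\le F(h-1,s)+2F(h-1,s-1)$, which gives
$$
F(h,s)\le\sum_{i\le s}2^i\binom hi\le2^s\binom{h+s}s\le\big(2e(1+h/s)\big)^s .
$$
Here $h/s\le2d/r$. The lower-order coefficients contribute a factor of at most $3^s$. Therefore $N(y)\le(18e\,d/r)^s\le(50d/r)^s$.

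For the schedule, use the kinks as grid points, and retain the features whose coefficients are not identically zero on the step. Such a coefficient is affine, so it vanishes at no more than one point of the step. By continuity, $|\langle x_S,\theta^*\rangle|=1$ on the whole step, and the surplus is zero.

If $\mu=0$, the features are orthogonal, and $S$ is active exactly when $\lambda<|\langle x_S,y\rangle|$. The path has at most $D+1$ segments and its active sets are nested. The active set at $\lambda_{\min}$ then gives a one-step schedule with zero surplus. ∎
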